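# The Rate-Memory Tradeoff for Dependent Linear Requests with Many Users and File-Symmetric Prefetching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In caching with uncoded prefetching, a user who repeats another user's request adds nothing to the optimal rate. We ask whether every request that is determined by the other requests is free in this sense. A server holds $N$ files over a field of size $Q$, and each user has a cache of $M$ files and requests $L$ linear combinations of the files. We assume that the prefetching is *file-symmetric*: a user stores the same linear function of every file. With $q=1-M/N$, we give a scheme of rate
$$\mathsf R=q\,\bigl(L+z+z^2+\dots+z^{N-L}\bigr),\qquad z=\frac{Lq}{1+(L-1)q},$$
for every field, number of users and demand. Its prefetching is uncoded and can be decentralized. As the number of users grows, no delivery scheme improves on $\mathsf R$ by more than one file, and no linear delivery scheme by more than $(N-L)/Q$, in either average or peak rate. This determines the many-user tradeoff exactly for linear delivery as $Q\to\infty$, and to first order for arbitrary delivery as $L\to\infty$ with $M/N$ fixed. In particular, dependent requests are not free. For $N=2L$ and $M=N/2$, they raise the rate from $3L/4$ to $(1-\frac1{2e})L+O(1)$.

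## I. Introduction

Coded caching [1], [2] lets a single broadcast serve users with different requests, because each user can cancel the unwanted content that it has stored. For uncoded prefetching, the optimal peak rate was found in [3] when there are at least as many files as users. Yu, Maddah-Ali and Avestimehr [4] then settled all parameter values. Their rate depends on the demand only through the number of distinct requested files. Once the server has served one *leader* for each of these files, all other users can decode as well. Wan, Sun, Ji, Tuninetti and Caire [5] extended this to users who each request one linear combination of the files, with the rank of the requests replacing their number.

In both results, a request costs nothing if it is determined by the other requests. We ask whether this is a general principle. To test it, we let each user request $L$ linear combinations, so that two requests can be neither equal nor independent. For example, the database may be a table with $N$ attributes per record, from which each user wants $L$ linear features of every record.

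Requests for several *files* have been studied before. The rate was characterized within factors of 18 and 11 in [6] and [7], and exactly for some small systems and special overlap patterns in [8], [9]. These exact results rest on the genie-aided, or acyclic, converse of [3], [4]. Linear computation broadcast [10] allows general linear requests, but takes the caches as given. For our problem, the available schemes are to run [5] once for each of the $L$ combinations or to send the whole library. The available converse is the genie-aided one. We know of no tighter bounds, and these leave a gap proportional to $L$.

We consider prefetchings in which a user stores the same linear function of every file. This class contains the symmetric batch prefetching used in [1], [4], [5]. Within it, our contributions are as follows.

- We give a scheme that strictly improves on both available schemes whenever $2\le L<N$ and $0<M<N$.
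- For many users and linear delivery, we prove that the scheme is optimal up to $(N-L)/Q$, and hence exactly optimal in the limit of large fields.
- For many users and arbitrary delivery over any field, we prove that it is optimal up to one file, for all $N$, $L$ and $M$.

The scheme replaces the cancellation lemma of [4] by the identity $x^2=0$ in a suitable algebra. The converse rests on an exchange property: where the broadcast compresses a combination that a user does not want, it also confuses the wanted combinations with the unwanted ones. The two arguments lead to the same recursion, with the inequality in opposite directions.

Section II defines the problem and Section III states the results. Section IV gives the scheme, Section V the converse, and Section VI the decentralized version. The appendices contain two deferred proofs.

## II. System Model and Problem Definition

### A. System Model

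A server broadcasts to $K$ users over an error-free link. Its library is a uniformly random matrix $W\in\mathbb F^{N\times F}=\mathbb F^N\otimes\mathbb F^F$, whose rows $W_1,\dots,W_N$ are the files. The field $\mathbb F$ has $Q$ elements, and entropies are measured in symbols of $\mathbb F$. Each cache holds $MF$ symbols. We write $p=M/N$ and $q=1-p$.

**Definition 1.** In a *file-symmetric prefetching*, user $k$ stores $WE_k$, where $E_k$ is a matrix with $F$ rows and at most $pF$ columns. The prefetching is *uncoded* if these columns are unit vectors, so that the user stores the same positions of all files.

Let $\mathcal U_k=\{u\in\mathbb F^F:uE_k=0\}$. Then $\dim\mathcal U_k\ge qF$, and the cache of user $k$ reveals exactly the coset $W+\mathbb F^N\otimes\mathcal U_k$. What such a cache knows does not depend on which basis of the library is called "the files".

In the delivery phase, user $k$ announces a matrix $D_k\in\mathbb F^{L\times N}$ of rank $L$ and requests $D_kW$. The *demand* is $\boldsymbol D=(D_1,\dots,D_K)$, and $N_{\rm e}(\boldsymbol D)$ denotes the rank of all its rows together. The demand and the matrices $E_k$ are known to everyone. The server sends a function $X$ of $W$ consisting of $RF$ symbols. The delivery is *linear* if this function is $\mathbb F$-linear.

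### B. Problem Definition

For a prefetching $\boldsymbol E=(E_1,\dots,E_K)$, let $R^*_\epsilon(\boldsymbol D,\boldsymbol E)$ be the least rate at which every user can decode with error probability at most $\epsilon$. Following [4], we define the minimum average rate as
$$R^*=\sup_{\epsilon>0}\ \limsup_{F\to\infty}\ \min_{\boldsymbol E}\ \mathbb E_{\boldsymbol D}\bigl[R^*_\epsilon(\boldsymbol D,\boldsymbol E)\bigr].$$
Here the $D_k$ are independent and uniform among matrices of rank $L$, and the minimum is over file-symmetric prefetchings. Replacing the expectation by a maximum defines $R^*_{\rm peak}$. Restricting the delivery to be linear defines $R^{\rm lin}$ and $R^{\rm lin}_{\rm peak}$.

## III. Main Results

For $\lambda\in[0,1]$, define
$$z(\lambda)=\frac{L\lambda}{1+(L-1)\lambda},\qquad \mathsf R(\lambda)=\lambda\Bigl(L+\sum_{i=1}^{N-L}z(\lambda)^i\Bigr).\tag{1}$$
The function $\mathsf R$ is increasing, with $\mathsf R(0)=0$. It is convex because $(a,b)\mapsto a^{i+1}/b^i$ is convex for $a\ge0$ and $b>0$.

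**Theorem 1.** Consider file-symmetric prefetching with $1\le L\le N$ and $M\in[0,N]$, over any finite field. For every $K$,
$$R^{\rm lin}_{\rm peak}\le\mathsf R(q),\tag{2}$$
and an uncoded prefetching achieves this bound. Conversely,
$$\liminf_{K\to\infty}R^{\rm lin}\ \ge\ \mathsf R(q)-\frac{N-L}{Q},\tag{3}$$
$$\liminf_{K\to\infty}R^{*}\ \ge\ \mathsf R(q)-1.\tag{4}$$

An average rate is at most the corresponding peak rate, and $R^*_{\rm peak}\le R^{\rm lin}_{\rm peak}$. The theorem therefore has the following consequences, in which $\lim_K$ may be read as either $\liminf$ or $\limsup$.

**Corollary 1 (linear delivery).** For file-symmetric prefetching and all $N$, $L$ and $M$,
$$\lim_{Q\to\infty}\lim_{K\to\infty}R^{\rm lin}=\lim_{Q\to\infty}\lim_{K\to\infty}R^{\rm lin}_{\rm peak}=\mathsf R(q).$$

**Corollary 2 (arbitrary delivery).** Consider file-symmetric prefetching. Fix the field and $p\in(0,1)$, and let $L\to\infty$ with $N/L\to\nu\ge1$. Then
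$$\lim_{L\to\infty}\lim_{K\to\infty}\frac{R^*}{L}=\lim_{L\to\infty}\lim_{K\to\infty}\frac{R^*_{\rm peak}}{L}=q+\frac{q^2}{p}\Bigl(1-e^{-(\nu-1)p/q}\Bigr).$$

Corollary 2 uses the closed form
$$\mathsf R(q)=Lq+\frac{Lq^2}{p}\bigl(1-z^{N-L}\bigr),\qquad z=z(q)=\Bigl(1+\frac{p}{Lq}\Bigr)^{-1}.\tag{5}$$

**Remark 1.** For $L=1$ we have $z=q$, and (1) becomes $q+q^2+\dots+q^N$. This is the many-user rate of [4], [5].

**Remark 2.** Let $2\le L<N$ and $0<M<N$, so that $q<z<q^{1/L}$. For many users, repeating the scheme of [5] costs $L(q+\dots+q^N)$, and sending the whole library costs $Nq$. By (1) and (5), both exceed $\mathsf R(q)$.

The genie-aided bound tends to $\sum_{i=1}^Nq^{\lceil i/L\rceil}$. By concavity of $x\mapsto1-q^x$, this is at most $Lq+\frac{Lq^2}{p}(1-q^{(N-L)/L})$, which is strictly less than $\mathsf R(q)$. Thus Theorem 1 needs both a new scheme and a new converse.

**Remark 3.** Take $N=2L$, $M=N/2$ and many users. If every user requests the first or the second half of the library, the scheme of [4] has rate $3L/4$. Any other request is a linear function of these two. Nevertheless, allowing all requests raises the optimal rate to
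$$\Bigl(1-\frac1{2e}\Bigr)L+O(1)\approx0.816\,L,$$
even for binary files and nonlinear delivery. Memory sharing between the two earlier schemes gives $(7/8+o(1))L$.

## IV. The Caching Scheme

We use the following decoding criterion. If $X=\psi(W)$ is linear, user $k$ can decode provided that
$$W\in\mathbb F^N\otimes\mathcal U_k\ \text{ and }\ \psi(W)=0\quad\Longrightarrow\quad D_kW=0.\tag{6}$$

### A. Motivating Example

Let $N=3$, $L=2$ and $M=3/K$. Split each file into $2K$ packets. User $k$ stores two packets of each file, which form a $3\times2$ matrix $W_{\{k\}}$. For each pair of users $j<k$, form the $2\times2$ matrix
$$Y_{jk}=D_jW_{\{k\}}-\bigl(D_kW_{\{j\}}\bigr)^{\mathsf T}.$$
Each of the two users knows one term and wants the other, so these messages serve everyone.

The transposition creates a dependency. Let $h$ span the kernel of $D_1$, and consider the library with $W_{\{k\}}=h(D_kh)^{\mathsf T}$ for all $k$. Both terms of $Y_{jk}$ equal $(D_jh)(D_kh)^{\mathsf T}$, so all messages vanish. The cache of user 1 also vanishes. The library itself is nonzero unless all requests have the same row space. A similar symmetry underlies product-matrix codes [11].

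Although user 1 lacks $6(K-1)$ packets, its uncertainty about the messages is therefore at most $6(K-1)-1$ packets. The same holds for every user. The server can send that many random combinations of the messages, up to a negligible overhead. This saves one packet over sending the library.

### B. General Scheme

**Lemma 1.** There is an uncoded file-symmetric prefetching under which every demand has a zero-error linear delivery of rate at most
$$q\Bigl(L+\sum_{i=1}^{N_{\rm e}(\boldsymbol D)-L}z(q)^i\Bigr)+o(1)\qquad(F\to\infty).$$

Since $N_{\rm e}(\boldsymbol D)\le N$, this implies (2).

*Proof.* The cases $M=0$ and $M=N$ are immediate. Otherwise put $y=p/(Lq)$, so that $z(q)=1/(1+y)$.

*Prefetching.* For each set $\mathcal T$ of users, reserve a fraction $p^{|\mathcal T|}q^{K-|\mathcal T|}$ of the positions, to be stored by exactly the users in $\mathcal T$. Split this subfile into $L^{|\mathcal T|}$ packets of length $F_{|\mathcal T|}$, where $F_t=q^Ky^tF$. Rounding and zero padding cost $o(F)$ symbols, which we ignore.

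Let $\mathcal E$ be the exterior algebra on generators $e_{k,l}$, with $1\le k\le K$ and $1\le l\le L$, modulo the relations $e_{k,l}e_{k,l'}=0$. This is an exterior face ring [12]. Its degree-$t$ part $\mathcal E_t$ has the basis
$$e_{k_1,l_1}\cdots e_{k_t,l_t},\qquad k_1<\dots<k_t.$$
Elements of degree one anticommute and square to zero.

Exactly $L^{|\mathcal T|}$ basis monomials have user set $\mathcal T$, and we use them to label the packets of that subfile. A file is then an element of $\bigoplus_t\mathcal E_t^{F_t}$. It lies in $\mathcal U_k$ exactly when its components lie in the subalgebra $\mathcal E^{(k)}$ generated by the other users.

*Messages.* For $h\in\mathbb F^N$, let
$$x(h)=\sum_{k,l}(D_kh)_l\,e_{k,l}.$$
Define a linear map on the library by $\psi_0(h\otimes w)=x(h)\,w$, where the multiplication acts on each component of $w$.

If $W\in\mathbb F^N\otimes\mathcal U_k$, the terms of $\psi_0(W)$ that involve user $k$ are $\sum_le_{k,l}\,(D_kW)_l$. They vanish only if $D_kW=0$. Hence $\psi_0$ satisfies (6).

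*Uncertainty of one user.* We bound the dimension of $\mathcal Y_k=\psi_0(\mathbb F^N\otimes\mathcal U_k)$. A complement of $\ker D_k$ contributes at most $LqF$.

The space $x(\ker D_k)$ lies in $\mathcal E^{(k)}$ and has dimension $N_{\rm e}-L$. Choose a basis $x_1,\dots,x_{N_{\rm e}-L}$ of it, and set
$$\mathcal I^i=x_1\mathcal E^{(k)}+\dots+x_i\mathcal E^{(k)},\qquad r_i=q^K\sum_ty^t\dim\mathcal I^i_{t+1}.$$
The contribution of $\ker D_k$ is $r_{N_{\rm e}-L}F$.

Since $x_i^2=0$ and the $x_j$ anticommute, $x_i\mathcal I^i\subseteq\mathcal I^{i-1}$. Multiplication by $x_i$ therefore maps $\mathcal E^{(k)}/\mathcal I^i$ onto $\mathcal I^i/\mathcal I^{i-1}$, which gives
$$\dim\mathcal I^i_{t+1}-\dim\mathcal I^{i-1}_{t+1}\le\dim\mathcal E^{(k)}_t-\dim\mathcal I^i_t.$$
Multiply by $q^Ky^t$ and sum over $t$. As $q^K(1+Ly)^{K-1}=q$, we obtain $r_i-r_{i-1}\le q-yr_i$, that is,
$$r_i\le z(q)\,(q+r_{i-1}),\qquad r_0=0.\tag{7}$$
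Thus every $\mathcal Y_k$ has dimension at most $q\bigl(L+\sum_{i=1}^{N_{\rm e}-L}z(q)^i\bigr)F$.

*Compression.* The last step is the one used in local coloring for index coding [13]. Let $d=\max_k\dim\mathcal Y_k$. A uniformly random linear map $\Gamma$ into $\mathbb F^{d+\lceil\log_QK\rceil}$ fails to be injective on a given $\mathcal Y_k$ with probability less than $1/K$. Some $\Gamma$ is therefore injective on all of them. The server sends $X=\Gamma\psi_0(W)$, which still satisfies (6). ∎

## V. Converse

Fix a prefetching, a demand, and a message $X$ with error probability at most $\epsilon$. Put $n=N-L$. For any subspace $\Sigma$, write $\|\Sigma\|=\dim\Sigma/F$. For subspaces of $\mathbb F^N\otimes\mathbb F^F$, define
$$\rho(\Sigma)=\frac1FH(X\mid W+\Sigma),\qquad\rho(\Sigma\mid\Sigma')=\rho(\Sigma+\Sigma')-\rho(\Sigma').$$
If $X=\psi(W)$ is linear, then $\rho(\Sigma)=\|\psi(\Sigma)\|$.

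In general, $\rho$ is monotone and satisfies $0\le\rho(\Sigma)\le\min\{R,\|\Sigma\|\}$. It is submodular, because $H(X,W+\Sigma)$ is submodular in $\Sigma$ and $H(W+\Sigma)=NF-\dim\Sigma$ is modular. Consequently $\rho(\Sigma\mid\Sigma')$ is monotone and submodular in $\Sigma$, and nonincreasing in $\Sigma'$.

We write an ordered basis of $\mathbb F^N$ as $\boldsymbol b=(h_1,\dots,h_n,a_1,\dots,a_L)$, and set
$$\mathcal P_i=\langle h_1,\dots,h_i\rangle,\qquad\mathcal A=\langle a_1,\dots,a_L\rangle.$$
User $k$ *matches* $\boldsymbol b$ if $\ker D_k=\mathcal P_n$. For such a user, every subspace $\mathcal V\subseteq\mathcal U_k$ satisfies
$$\rho\bigl((\mathcal A+\mathcal P_i)\otimes\mathcal V\bigr)\ \ge\ L\|\mathcal V\|+\rho(\mathcal P_i\otimes\mathcal V)-\eta,\qquad\eta=\frac1F+L\epsilon.\tag{8}$$
Indeed, the coset $W+(\mathcal A+\mathcal P_i)\otimes\mathcal V$ determines the cache and leaves entropy $L\dim\mathcal V$ in $D_kW$. Revealing $D_kW$ refines this coset to $W+\mathcal P_i\otimes\mathcal V$. Fano's inequality then gives (8).

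If $L=N$, inequality (8) already proves (3) and (4). We assume $n\ge1$ from now on.

### A. An Exchange Lemma

For a subspace $\Omega\subseteq\mathbb F^F$, let $f_j(\Omega)$ be the average of $\rho(\mathcal P\otimes\Omega)$ over all $j$-dimensional subspaces $\mathcal P\subseteq\mathbb F^N$.

**Lemma 2.** Fix $\Omega$, $1\le i\le n$ and $1\le l\le L$, and let
$$\xi(\boldsymbol b)=\max_{\mathcal V\subseteq\Omega}\Bigl[\rho(a_l\otimes\mathcal V\mid\mathcal P_i\otimes\Omega)-\rho(h_i\otimes\mathcal V\mid\mathcal P_{i-1}\otimes\Omega)\Bigr].$$
The average of $\xi(\boldsymbol b)$ over all ordered bases is at most

(a) $2f_i(\Omega)-f_{i-1}(\Omega)-f_{i+1}(\Omega)$, for every delivery;

(b) $1/Q$, for linear delivery.

*Proof.* Write $h=h_i$ and $a=a_l$.

(a) Let $\rho'=\rho(\,\cdot\mid\mathcal P_{i-1}\otimes\Omega)$. The subspaces $h\otimes\mathcal V+(h+a)\otimes\Omega$ and $a\otimes\Omega$ both contain $a\otimes\mathcal V$, and their sum is $\langle h,a\rangle\otimes\Omega$. By submodularity,
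$$\rho'(a\otimes\mathcal V)-\rho'(h\otimes\mathcal V)\le\rho'\bigl((h+a)\otimes\Omega\bigr)+\rho'(a\otimes\Omega)-\rho'\bigl(\langle h,a\rangle\otimes\Omega\bigr).$$
Since $\rho(a\otimes\mathcal V\mid\mathcal P_i\otimes\Omega)\le\rho'(a\otimes\mathcal V)$, the right side bounds $\xi(\boldsymbol b)$. Its average over $\boldsymbol b$ is $2(f_i-f_{i-1})-(f_{i+1}-f_{i-1})$.

(b) The substitutions $h\mapsto h+\theta a$, for $\theta\in\mathbb F$, divide the bases into classes of size $Q$. We show that $\xi$ sums to at most 1 on each class.

Work modulo $\psi(\mathcal P_{i-1}\otimes\Omega)$, and define linear maps on $\Omega$ by
$$\beta(v)=\psi(a\otimes v),\qquad\gamma_\theta(v)=\psi\bigl((h+\theta a)\otimes v\bigr).$$
Let $\beta_\theta$ be $\beta$ followed by the quotient by the image of $\gamma_\theta$. For the basis with parameter $\theta$, the expression being maximized is
$$\|\beta_\theta(\mathcal V)\|-\|\gamma_\theta(\mathcal V)\|\le\|\beta_\theta(\ker\gamma_\theta)\|.$$

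If $v\in\ker\gamma_{\theta'}$ with $\theta'\ne\theta$, then $\beta(v)=\gamma_\theta(v)/(\theta-\theta')$, so $\beta_\theta(v)=0$. Order the elements of $\mathbb F$ arbitrarily, and let $\mathcal S_\theta=\sum_{\theta'<\theta}\ker\gamma_{\theta'}$. As $\beta_\theta$ vanishes on $\mathcal S_\theta$,
$$\|\beta_\theta(\ker\gamma_\theta)\|\le\|\mathcal S_\theta+\ker\gamma_\theta\|-\|\mathcal S_\theta\|.$$
These bounds telescope to at most $\|\Omega\|\le1$. ∎

**Remark 4.** Part (b) is an averaged form of an observation of Flanders [14]: in a space of matrices over a large field, every member maps the kernel of a member of maximal rank into that member's image. Part (a) resembles the contraction of entropic Ruzsa distance under homomorphisms [15]. Both parts allow $\mathcal V$ to depend on $\boldsymbol b$. We need this because users with different requests have different caches.

### B. A Bound for One Demand

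For a set $\mathcal J$ of users, define
$$d_{\mathcal J}(\Omega)=\frac1{|\mathcal J|}\sum_{k\in\mathcal J}\|\Omega\cap\mathcal U_k\|,\qquad\phi_{\mathcal J}(\lambda)=\max_{\Omega\subseteq\mathbb F^F}\bigl[d_{\mathcal J}(\Omega)-\lambda\|\Omega\|\bigr].$$
These depend only on the prefetching, and $0\le\phi_{\mathcal J}(\lambda)\le1$ for $\lambda\ge0$.

**Lemma 3.** Suppose there are disjoint groups $\mathcal J_{\boldsymbol b}$ of equal size, one for each ordered basis, such that all users in $\mathcal J_{\boldsymbol b}$ match $\boldsymbol b$. Let $\mathcal J$ be their union. For an integer $m\ge1$, put
$$\sigma_s=\mathbb E_{\boldsymbol b}\bigl[\phi_{\mathcal J_{\boldsymbol b}}(s/m)\bigr]-\phi_{\mathcal J}(s/m)\ \ge0,\qquad\sigma=\sum_{s=1}^m\sigma_s,$$
where $\boldsymbol b$ is uniform. Then
$$R\ \ge\ \mathsf R\bigl((q-1/m)^+\bigr)-\kappa-2N^2\sigma-N\eta.$$
Here one may take $\kappa=1$ for every delivery, and $\kappa=n/Q$ for linear delivery.

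Lemma 3 is proved in Appendix B. The term $\sigma$ measures how differently the groups have filled their caches. We now choose the groups so that it is small.

### C. Proof of (3) and (4)

Fix $m$, let $G$ be the number of ordered bases, and take $K\ge G^{m^2}$. Given a prefetching, let $\Phi(c)$ be the expectation of $\sum_{s=1}^m\phi_{\mathcal J}(s/m)$ for a uniformly random set $\mathcal J$ of $c$ users. Since $0\le\Phi\le m$, the $m^2$ differences
$$\Phi(c)-\Phi(Gc),\qquad c=1,G,\dots,G^{m^2-1},$$
sum to at most $m$. Fix a value of $c$ for which the difference is at most $1/m$.

Call a demand *rich* if every $n$-dimensional subspace of $\mathbb F^N$ equals $\ker D_k$ for at least $G^{m^2}$ users. The probability $\pi_K$ of a rich demand tends to 1 as $K\to\infty$.

Given a rich demand, choose the groups $\mathcal J_{\boldsymbol b}$ uniformly among all families of disjoint matching groups of size $c$. The joint distribution of the demand and the groups is invariant under permutations of the users. Hence each group is a uniform set of $c$ users, and their union is a uniform set of $Gc$ users. It follows that
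$$\mathbb E[\sigma\mid\text{rich}]=\Phi(c)-\Phi(Gc)\le1/m.$$

By Lemma 3, the average rate under any file-symmetric prefetching is at least
$$\pi_K\Bigl[\mathsf R\bigl((q-1/m)^+\bigr)-\kappa-\frac{2N^2}{m}-N\eta\Bigr].$$
Letting $F\to\infty$, $\epsilon\to0$, $K\to\infty$ and $m\to\infty$, in this order, proves (3) and (4). ∎

## VI. Extension to the Decentralized Setting

In decentralized caching [2], [4], the matrices $E_k$ are drawn independently from one distribution that does not depend on $K$. The error probability is averaged over this draw.

**Corollary 3.** Theorem 1 and Corollaries 1 and 2 also hold for decentralized file-symmetric prefetching. A single distribution achieves (2) for all $K$ and $L$.

*Proof.* Let each user choose $\lfloor pF\rfloor$ positions uniformly at random and store them from every file. With probability tending to 1, the number of positions stored by exactly the users in $\mathcal T$ is $p^{|\mathcal T|}q^{K-|\mathcal T|}F+o(F)$ for all $\mathcal T$. After zero padding, the delivery of Lemma 1 applies.

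Conversely, let $B$ be the number of possible demands, which does not depend on $F$. If the expected error is at most $\epsilon$ for each demand, then some realization of the prefetching has error at most $B\epsilon$ for all demands. The centralized lower bounds apply to that realization. ∎

## VII. Concluding Remarks

For many users and file-symmetric prefetching, the rate for $L$ linear combinations is given by (1). The characterization is exact for linear delivery in the limit of large fields, and holds within one file in general. The principle that dependent requests are free, which is valid for $L=1$, does not extend to this setting.

Three questions remain open. We do not know whether the gap of one file can be removed for small fields or nonlinear delivery. Our converse needs many users, so the tradeoff for a fixed $K$ is undetermined. Finally, the converse does not cover caches that mix files or treat them differently, including uncoded caches that store different positions of different files.

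## Appendix A: An Entropy Inequality

The next lemma is an entropic Brascamp–Lieb inequality for finite vector spaces. It is known that such inequalities are extremized by subgroups [16]. We include a short proof by a doubling argument in the spirit of [17].

**Lemma 4.** Let $\mathcal P\subseteq\mathbb F^N$ have dimension $i\ge1$, and let $Y$ be a random element of $\mathcal P\otimes\mathbb F^F$. For every set $\mathcal J$ of users and every $\lambda$,
$$\frac1{|\mathcal J|}\sum_{k\in\mathcal J}H(Y\mid Y+\mathcal P\otimes\mathcal U_k)-\lambda H(Y)\le iF\phi_{\mathcal J}(\lambda).$$

*Proof.* By the chain rule over the $i$ components of $Y$, it suffices to treat $i=1$. Let $\Psi(Y)$ denote the left side. It is a continuous function of the distribution of $Y\in\mathbb F^F$.

Let $Y_1,Y_2$ be independent and let $S=Y_1+Y_2$. With a bar denoting the coset modulo $\mathcal U_k$,
$$H(Y_1\mid\bar Y_1)+H(Y_2\mid\bar Y_2)=H(S,Y_1\mid\bar Y_1,\bar Y_2)\le H(S\mid\bar S)+H(Y_1\mid\bar Y_1,S).$$
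Also $H(Y_1)+H(Y_2)=H(S)+H(Y_1\mid S)$. Therefore
$$\Psi(Y_1)+\Psi(Y_2)\le\Psi(S)+\max\Psi.$$
So a sum of independent maximizers is a maximizer. A nonzero scalar multiple of a maximizer is also a maximizer.

Choose a maximizer $Y$ of largest entropy, and let $Y'$ be an independent copy. For every $\theta\neq0$,
$$H(Y+\theta Y')\le H(Y)=H(Y+\theta Y'\mid Y'),$$
so $Y+\theta Y'$ is independent of $Y'$. The distribution of $Y$ is thus invariant under translation by $\theta(u-u')$ for all $u,u'$ in its support. It is therefore uniform on a coset of a subspace $\Omega$, and
$$\Psi(Y)=F\bigl(d_{\mathcal J}(\Omega)-\lambda\|\Omega\|\bigr)\le F\phi_{\mathcal J}(\lambda).\qquad∎$$

## Appendix B: Proof of Lemma 3

We divide $\mathbb F^F$ into layers, on each of which the uncached fraction is nearly constant. We then derive two inequalities that together reverse (7), and sum them over the layers.

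### A. Layers

Put $\lambda_s=s/m$. For $1\le s\le m+1$, let $\Omega_s$ maximize
$$g_s(\Omega)=d_{\mathcal J}(\Omega)-\lambda_s\|\Omega\|.$$
Then $\Omega_{m+1}=0$. These subspaces form a discretized Harder–Narasimhan filtration [18].

They are nested. To see this, note that $d_{\mathcal J}$ is supermodular, and put $\Omega'=\Omega_s\cap\Omega_{s+1}$. Then
$$0\ge g_s(\Omega_s+\Omega_{s+1})-g_s(\Omega_s)\ge g_s(\Omega_{s+1})-g_s(\Omega')\ge\frac{\|\Omega_{s+1}\|-\|\Omega'\|}{m},$$
where the last step uses $g_{s+1}(\Omega_{s+1})\ge g_{s+1}(\Omega')$. Hence $\Omega_{s+1}\subseteq\Omega_s$.

For a sequence $u(s)$, write $\Delta_su=u(s)-u(s+1)$. All sums over $s$ run from 1 to $m$. Set
$$\mu_s=\|\Omega_s\|-\|\Omega_{s+1}\|,\qquad v(s)=d_{\mathcal J}(\Omega_s).$$
The optimality of $\Omega_s$ and $\Omega_{s+1}$ gives
$$\lambda_s\mu_s\le\Delta_sv\le(\lambda_s+1/m)\mu_s.\tag{9}$$
Comparing $\Omega_1$ with $\mathbb F^F$ gives $q\le v(1)+\frac1m(1-\sum_s\mu_s)$. Together with (9), this shows that $\sum_s\lambda_s\mu_s\ge q-1/m$. Since $\sum_s\mu_s\le1$ and $\mathsf R(0)=0$, Jensen's inequality yields
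$$\sum_s\mu_s\mathsf R(\lambda_s)\ge\mathsf R\bigl((q-1/m)^+\bigr).\tag{10}$$

### B. Two Inequalities

Let $\mathcal V_{k,s}=\Omega_s\cap\mathcal U_k$ and $f_i(s)=f_i(\Omega_s)$. Let $r_i(s)$ be the average of $\rho(\mathcal P_i\otimes\mathcal V_{k,s})$ over all bases $\boldsymbol b$ and users $k\in\mathcal J_{\boldsymbol b}$. For $s\le m$, let $\delta_i(s)$ be the applicable bound of Lemma 2 with $\Omega=\Omega_s$, and set $\delta_i(m+1)=0$. All these sequences vanish at $s=m+1$, and $r_0=f_0=0$.

*The decoding inequality.* Take $k\in\mathcal J_{\boldsymbol b}$ and $\mathcal V=\mathcal V_{k,s}$. By (8), monotonicity and subadditivity,
$$L\|\mathcal V\|+\rho(\mathcal P_i\otimes\mathcal V)-\eta\le\rho(\mathcal P_i\otimes\Omega_s)+\sum_{l=1}^L\rho(a_l\otimes\mathcal V\mid\mathcal P_i\otimes\Omega_s).$$
Moreover,
$$\rho(h_i\otimes\mathcal V\mid\mathcal P_{i-1}\otimes\Omega_s)\le\rho(\mathcal P_i\otimes\mathcal V)-\rho(\mathcal P_{i-1}\otimes\mathcal V).$$
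Averaging and applying Lemma 2, we obtain for $1\le i\le n$
$$v(s)+r_{i-1}(s)\le\frac{(L-1)r_i(s)+f_i(s)}{L}+\delta_i(s)+\eta.\tag{11}$$
Inequality (8) with $i=n$ also gives
$$R\ge Lv(1)+r_n(1)-\eta.\tag{12}$$

*The inequality within a group.* We claim that, for $1\le i\le n$,
$$\Delta_sr_i\ge\lambda_s\Delta_sf_i-i\sigma_s.\tag{13}$$

Fix $\boldsymbol b$, and put $\Sigma=\mathcal P_i\otimes\Omega_s$ and $\Sigma'=\mathcal P_i\otimes\Omega_{s+1}$. Let $Y=W+Z$, where $Z$ is independent of $W$ and uniform on $\Sigma'$. Then $Y$ is uniform, and $H(X\mid Y+\Lambda)=F\rho(\Lambda+\Sigma')$ for every subspace $\Lambda$. It follows that
$$\frac1FH(Y\mid X,Y+\Lambda)=\|\Lambda\|-\rho(\Lambda\mid\Sigma').$$

Conditioned on $X$ and $Y+\Sigma$, a translate of $Y$ lies in $\mathcal P_i\otimes\mathbb F^F$. Apply Lemma 4 to it with the group $\mathcal J_{\boldsymbol b}$, and average over the conditioning. Since $\Sigma\cap(\mathcal P_i\otimes\mathcal U_k)=\mathcal P_i\otimes\mathcal V_{k,s}$, we get
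$$\frac1{|\mathcal J_{\boldsymbol b}|}\sum_{k\in\mathcal J_{\boldsymbol b}}\rho(\mathcal P_i\otimes\mathcal V_{k,s}\mid\Sigma')\ \ge\ \lambda_s\,\rho(\Sigma\mid\Sigma')-i\Bigl[\phi_{\mathcal J_{\boldsymbol b}}(\lambda_s)-d_{\mathcal J_{\boldsymbol b}}(\Omega_s)+\lambda_s\|\Omega_s\|\Bigr].$$
Each summand on the left is at most $\rho(\mathcal P_i\otimes\mathcal V_{k,s})-\rho(\mathcal P_i\otimes\mathcal V_{k,s+1})$, because $\mathcal P_i\otimes\mathcal V_{k,s+1}\subseteq\Sigma'$. The bracket has average $\sigma_s$ over $\boldsymbol b$. This proves (13).

### C. Summation

If $u(m+1)=0$ and $w_0=0$, then
$$\sum_sw_s\Delta_su=\sum_s(w_s-w_{s-1})\,u(s).\tag{14}$$
In particular, this sum is nonnegative when $u$ is nonnegative and $w$ is nondecreasing.

Let $z_s=z(\lambda_s)$. This sequence is increasing and satisfies $z_s\le\min\{1,L\lambda_s\}$. By (13),
$$\frac{(L-1)\Delta_sr_i+\Delta_sf_i}{L}\le\frac{\Delta_sr_i+i\sigma_s}{z_s}.$$
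Take any nondecreasing sequence $\omega_s\in[0,1]$. Applying (14) to (11) with $w_s=\omega_sz_s^{n-i+1}$ gives
$$\sum_s\omega_sz_s^{n-i+1}\bigl(\Delta_sv+\Delta_sr_{i-1}-\Delta_s\delta_i\bigr)\le\sum_s\omega_sz_s^{n-i}\Delta_sr_i+i\sigma+\eta.$$
Sum over $i=1,\dots,n$. The terms in $r_1,\dots,r_{n-1}$ cancel. Define
$$T_s=\lambda_s\sum_{i=1}^nz_s^i,\qquad C_s=\sum_{i=1}^nz_s^{n-i+1}\Delta_s\delta_i.$$
Using (9), we obtain
$$\sum_s\omega_s\bigl(\Delta_sr_n+C_s\bigr)\ \ge\ \sum_s\omega_s\mu_sT_s-N^2\sigma-n\eta.\tag{15}$$

*Linear delivery.* Take $\omega_s=1$, and $\delta_i(s)=1/Q$ for $s\le m$. Then $C_s=0$ for $s<m$ and $C_m=n/Q$. Thus
$$r_n(1)\ge\sum_s\mu_sT_s-\frac nQ-N^2\sigma-n\eta.\tag{16}$$

*Arbitrary delivery.* Take $\delta_i=2f_i-f_{i-1}-f_{i+1}$. Collecting coefficients gives
$$C_s=z_s^{n+1}\Delta_sf_1+z_s(1-z_s)\Delta_sf_n-z_s\Delta_s(f_{n+1}-f_n)-(1-z_s)^2\sum_{i=1}^{n-1}z_s^{n-i}\Delta_sf_i.$$
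Choose
$$\omega_s=\Bigl(1+\frac{z_s(1-z_s)}{\lambda_s}\Bigr)^{-1}.$$
This sequence is nondecreasing, since $z_s/\lambda_s$ and $1-z_s$ are nonincreasing. We bound the four terms of $C_s$ as follows.

- For the first, $\Delta_sf_1\le\mu_s$.
- For the second, (13) gives $\omega_s\bigl(\Delta_sr_n+z_s(1-z_s)\Delta_sf_n\bigr)\le\Delta_sr_n+n\sigma_s$.
- For the third, $\sum_s\omega_sz_s\Delta_s(f_{n+1}-f_n)\ge0$ by (14), because $f_{n+1}\ge f_n$.
- For the fourth, every $\Delta_sf_i$ is nonnegative.

Hence (15) implies
$$r_n(1)\ge\sum_s\mu_s\bigl(\omega_sT_s-z_s^{n+1}\bigr)-2N^2\sigma-n\eta.$$
Since $1-\omega_s\le z_s(1-z_s)/\lambda_s$, we have
$$(1-\omega_s)T_s+z_s^{n+1}\le z_s^2(1-z_s^n)+z_s^{n+1}=z_s^2+z_s^{n+1}(1-z_s)\le z_s\le1.$$
Therefore
$$r_n(1)\ge\sum_s\mu_sT_s-1-2N^2\sigma-n\eta.\tag{17}$$

Finally, (9) gives $Lv(1)\ge\sum_s\mu_sL\lambda_s$, and by definition $L\lambda_s+T_s=\mathsf R(\lambda_s)$. Substituting (16) or (17) into (12) and applying (10) proves the lemma. ∎
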